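\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\operatorname{st}}
\newcommand{\act}[1]{\mathsf{#1}}

\title{With Privately Known Trembles, Common Knowledge of Local
Rationality in Finite Games Is Highly Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Moses [2016] characterize perfect equilibrium by common
knowledge of local rationality, in finite models where the trembles are
commonly known. Here each player has a private type, which determines his
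trembles and a real-valued, finitely supported belief about his opponent's
type. There may be infinitely many types. For finite two-player games with
chance moves, it is shown to be $\Sigma^1_1$-complete to decide whether a
pure strategy is consistent with common knowledge of local rationality,
with or without a common prior. Finite models do not suffice. With integer
payoffs, the number of rounds of iterated elimination needed to remove an
inconsistent strategy has supremum exactly $\omega_1^{\rm CK}$, the first
noncomputable ordinal. The payoffs for which a strategy is consistent can
form a non-Borel set.
\end{abstract}

\section{Introduction}

In strategic-form games, common knowledge of rationality characterizes Nash
equilibrium, correlated equilibrium, or rationalizability, depending on what
is assumed about the priors [Aumann 1987; Brandenburger and Dekel 1987].
Halpern and Moses [2016] carry the first of these characterizations over to
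extensive-form games, using infinitesimal trembles. They obtain quasi-perfect
and sequential equilibrium from \emph{rationality} and
\emph{$\eps$-rationality}, where a player chooses a whole continuation
strategy. They obtain perfect equilibrium from \emph{local rationality},
where he chooses one action and takes his own later trembles as given.

Their models are finite, and one profile of trembling strategies is commonly
known. It is natural to try to carry over the other two characterizations as
well, by letting each player be uncertain about the trembling strategy of the
other. We do this for finite two-player games, allowing chance moves. A
player's type determines his trembling strategy and a standard, finitely
supported belief about his opponent's type. We do not bound the number of
types.

For rationality and $\eps$-rationality, the resulting notion of
rationalizability behaves as it does in strategic-form games. Finite models
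suffice, and iterated elimination stops after finitely many rounds
(Proposition~\ref{pro:tame}). For local rationality we prove the following
lower bounds, each with a matching upper bound.
\begin{itemize}
\item It is $\Sigma^1_1$-complete to decide whether a pure strategy is
consistent with common knowledge of local rationality, whether or not a
common prior is required (Theorem~\ref{thm:complete}). Thus, the problem
lies outside the entire arithmetical hierarchy.
\item For every computable ordinal $\alpha$, there is a game with integer
payoffs in which a pure strategy survives $\alpha$ rounds of elimination,
but is not consistent with common knowledge of local rationality. No such
strategy survives all computable ordinals (Theorem~\ref{thm:ordinal}).
\item For one fixed game tree, the set of payoffs at which a given pure
strategy is consistent has every analytic subset of $[0,1]$ as a section.
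For every game tree, this set is analytic (Theorem~\ref{thm:analytic}).
\end{itemize}
In the games that we construct, each player moves at most three times and
observes none of the other's moves.

Transfinite elimination is known to be necessary in some \emph{infinite}
games [Lipman 1994; Arieli 2010]. In finite games, perfect equilibrium is
semialgebraic [Blume and Zame 1994], and verifying it is complete for the
existential theory of the reals [Hansen 2019], so it is decidable. We know of
no earlier notion of rationality for which a finite game requires transfinite
elimination.

Section~\ref{sec:review} recalls the results of Halpern and Moses.
Section~\ref{sec:main} introduces types, proves our results, and compares
them with earlier work. Section~\ref{sec:discussion} discusses the role of
the assumptions.

\section{A review of the equilibrium characterizations}\label{sec:review}

Throughout, a \emph{game} is a finite two-player extensive-form game with
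perfect recall. Chance moves are allowed, and have positive real
probabilities. In statements about computability, payoffs and chance
probabilities are rational.

A \emph{normal field} $\R^*$ is an ordered field that extends $\R$, contains
a positive infinitesimal, and satisfies the same first-order sentences as
$\R$, with real constants allowed. In particular, positive elements have
roots of all orders. Elements of $\R$ are called \emph{standard}. We write
$x\approx y$ if $|x-y|$ is less than every positive real, and $\st(x)$ for
the real number with $\st(x)\approx x$, when there is one. A
\emph{trembling strategy} is a behavioral strategy $\sigma$ that gives every
action a positive probability in $\R^*$. The standard strategy $\st(\sigma)$
is what the player intends to do.

Suppose that a player uses the trembling strategy $\sigma$ against a
trembling opponent. Every information set is then reached with positive
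probability. An action at his information set $I$ is a \emph{local best
response} if it maximizes his expected utility conditional on $I$, given that
he follows $\sigma$ everywhere else. The player is
\begin{itemize}
\item \emph{locally rational} if, at each $I$, every action in the support of
$\st(\sigma)(I)$ is a local best response;
\item \emph{rational} if, at each $I$, the continuation $\st(\sigma)$
maximizes his conditional expected utility among all continuation strategies;
\item \emph{$\eps$-rational} if, at each $I$, it falls short of this maximum
by at most an infinitesimal.
\end{itemize}
A model of Halpern and Moses is \emph{compatible} with a profile of trembling
strategies if each player's prior induces the same distribution on terminal
histories as the profile does. A property is \emph{common knowledge} if it
holds at all states. For the three properties above, this amounts to saying
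that both players have the property when the profile is played. Building on
Halpern [2009], they prove the following.

\begin{theorem}[Halpern and Moses 2016]\label{thm:HM}
A standard profile is a perfect equilibrium (resp., a quasi-perfect
equilibrium; part of a sequential equilibrium) iff it is the standard part of
a profile of trembling strategies, over some normal field, that has a
compatible model in which local rationality (resp., rationality;
$\eps$-rationality) is common knowledge.
\end{theorem}

We also need some facts from logic. A set is \emph{semialgebraic} if it is
defined by a Boolean combination of polynomial inequalities. By Tarski's
theorem, every first-order formula over $\R$ can be effectively put in this
form. A property is $\Sigma^1_1$ if it has the form ``there is a sequence of
reals such that $\varphi$'', where $\varphi$ is arithmetical. A \emph{tree}
on $\N$ is a prefix-closed set of finite sequences of natural numbers. An
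ordinal is \emph{computable} if it is the order type of a computable
well-ordering. We use the following results [Rogers 1967, Chapter~16; Kechris
1995, Section~14].
\begin{itemize}
\item[(F1)] For each $\Sigma^1_1$ set $A\subseteq\N$, there are uniformly
computable trees $U_e$ such that $e\in A$ iff $U_e$ has an infinite branch.
\item[(F2)] The set of indices of computable well-orderings is not
$\Sigma^1_1$.
\item[(F3)] The nonempty \emph{analytic} sets are the continuous images of
$\N^\N$. Projections of Borel sets are analytic, and some analytic subsets of
$[0,1]$ are not Borel.
\end{itemize}

\section{Rationalizability under rationality and local rationality}
\label{sec:main}

We now allow a player to be uncertain about his opponent's trembling
strategy.

\begin{definition}
A \emph{type model} over a normal field consists of a set $T_i$ of types for
each player $i$ and, for each $t\in T_i$, a trembling strategy $\sigma_t$ and
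a \emph{belief} $\beta_t$. A belief is a standard probability with finite
support on the opponent's types. The model has a \emph{common prior} if
$T_1\times T_2$ is countable and carries a standard probability, with
positive marginals, whose conditionals are the beliefs $\beta_t$.
\end{definition}

A state consists of two types and a terminal history. A player of type $t$
believes that his opponent's type $t'$ is drawn from $\beta_t$, and that
$\sigma_t$ and $\sigma_{t'}$ are then played. All expected utilities are
finite sums, so the three notions of rationality apply to types without
change. As before, a notion is \emph{common knowledge} if every type
satisfies it. Theorem~\ref{thm:HM} is the case of one type per player.

\begin{definition}
A standard strategy is \emph{locally rationalizable} if it equals
$\st(\sigma_t)$ for some type $t$ in a type model, over some normal field, in
which local rationality is common knowledge. It is locally rationalizable
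\emph{with a common prior} if the model can be taken to have one.
\end{definition}

There is a corresponding elimination procedure. Fix a normal field. For an
ordinal $\alpha$, let $X^\alpha$ consist of the trembling strategies that,
for every $\gamma<\alpha$, are locally rational given some belief on the
opponent's strategies in $X^\gamma$. The sets $X^\alpha$ decrease, so they are
eventually constant. Their final value consists exactly of the strategies of
types in models over this field in which local rationality is common
knowledge. A standard strategy \emph{survives $\alpha$ rounds} if it is the
standard part of a member of $X^\alpha$.

The same definitions can be made for the other two notions of rationality.
The outcome is in line with the work of Asheim and Perea [2005] on sequential
and quasi-perfect rationalizability, and we record it only for contrast. The
\emph{pattern} of a trembling strategy $\sigma$ is the list of supports of the
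distributions $\st(\sigma)(I)$. Let $N$ be the total number of patterns of
the two players.

\begin{proposition}\label{pro:tame}
Replace local rationality by rationality or by $\eps$-rationality, and do not
require a common prior. Then elimination stops after at most $N$ rounds, and
models with at most $N^2+1$ types suffice. Whether a given pure strategy is
rationalizable is decidable, and is a semialgebraic condition on the payoffs.
\end{proposition}

\begin{proof}
Fix a belief. By perfect recall, a player's conditional probabilities at $I$
do not depend on his own strategy. Let $V(I,a)$ be his conditional expected
utility if he plays $a$ at $I$ and optimally afterwards. By backward
induction, $\sigma$ is rational iff each $\st(\sigma)(I)$ is supported on
maximizers of $V(I,\cdot)$. The same is true of $\eps$-rationality, with
$\st(V)$ in place of $V$. So only the pattern of $\sigma$ matters, and each
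round that removes a strategy removes a whole pattern.

Given a model, choose for each pattern $\pi$ that occurs the belief
$\beta_\pi$ of one type with that pattern. By Kuhn's theorem, strategies with
the same pattern in the support of $\beta_\pi$ can be merged into one. At each
information set, the merged strategy is a convex combination of the original
ones, so it has the same pattern. Thus, we may assume that each $\beta_\pi$
is supported on at most $N$ strategies. Take these strategies and the one to
be rationalized as types, and give each the belief chosen for its pattern.
This is a model with at most $N^2+1$ types.

A model of a given finite size exists iff there are real beliefs and real
intended strategies, one of them the given strategy, with the following
property. For every $\gamma>0$, there are completely mixed strategies within
$\gamma$ of the intended ones, against which each intended strategy loses
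nothing (resp., at most $\gamma$) at each information set. Indeed, a model
satisfies this for each standard $\gamma$, and each such statement transfers
to $\R$. Conversely, we can transfer the statement for all $\gamma$ to $\R^*$
and take $\gamma$ infinitesimal. Tarski's theorem now applies.
\end{proof}

This argument fails for local rationality, because a player's belief then
constrains the sizes of his own trembles. His opponent's belief about these
trembles constrains her trembles in turn. We show that this is enough to run
an arbitrary computation along the hierarchy of beliefs.

Let $E\subseteq\R^d\times\R^d$. A \emph{path} is a sequence $a^0,a^1,\ldots$
with $(a^n,a^{n+1})\in E$ for consecutive terms. A point $a$ has \emph{rank at
least $\alpha$} if, for each $\gamma<\alpha$, there is a point $a'$ of rank at
least $\gamma$ with $(a,a')\in E$.

\begin{theorem}\label{thm:sim}
Given a semialgebraic relation $E$ on $\R^d$ with rational coefficients, we
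can compute a game tree, a pure strategy $S$ of player 1, and payoffs that are
rational affine functions of $\theta\in[0,1]^d$, such that the following hold
in the resulting game $\Gamma_\theta$.
\begin{itemize}
\item[(a)] If $S$ is locally rationalizable, then there is an infinite path
from $\theta$. If this is witnessed by a finite model, then there is such a
path that visits only finitely many points.
\item[(b)] If there is an infinite path from $\theta$, then $S$ is locally
rationalizable with a common prior, over every normal field.
\item[(c)] If $\theta$ has rank at least $\alpha+1$, then $S$ survives
$\alpha$ rounds, over every normal field.
\end{itemize}
\end{theorem}

\begin{proof}
The operation that local rationality lets us perform is division by an affine
function of a player's belief. So we first express $E$ in these terms. Write
$K=[0,1]\times[-1,1]^m$, with coordinates $z_0,\ldots,z_m$, and let
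$\|\cdot\|$ be the maximum norm.

\begin{lemma}\label{lem:code}
We can compute $m$, a constant $C$, rationals $c_{ij}$ and $f_j$, and affine
functions $W_0=1,W_1,\ldots,W_r$, with coefficients that are rational affine
functions of $\theta$, such that $1\le W_i\le C$ on $K$ and
\[
\Phi(z,w)=\sum_{i,j}\frac{c_{ij}}{W_i(z)W_j(w)}\ge0,\qquad
\Psi(z)=\sum_j\frac{f_j}{W_j(z)}\ge0\qquad(z,w\in K).
\]
Call a finite or infinite sequence $z^1,z^2,\ldots$ in $K$ a \emph{run} if
$z^n_0>0$ for all $n$, $\Psi(z^1)=0$, and $\Phi(z^n,z^{n+1})=0$ for
consecutive terms. The data can be chosen so that the following hold.
\begin{itemize}
\item[(i)] A fixed map, applied termwise, takes each infinite run to an
infinite path from $\theta$.
\item[(ii)] There is a function $\Delta:E\to(0,1/4]$ such that, for each path
$\theta=a^0,a^1,\ldots$ and all reals $0<\delta_n\le\Delta(a^{n-1},a^n)$,
there is a run with $z^n_0=\delta_n$ and $\|z^n\|\le1/4$. The term $z^n$
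depends only on $a^0,\ldots,a^n$ and $\delta_1,\ldots,\delta_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $E$ as a positive Boolean combination of conditions $P=0$ and $P>0$.
Replace $P>0$ by $Py^2-1=0$ with $y$ new, conjunctions by sums of squares, and
disjunctions by products. Then introduce a variable for each intermediate
value in the evaluation of the resulting polynomial. This gives polynomials
$Q_\nu$ of degree at most 2 such that $(a,a')\in E$ iff some vector $a''$
satisfies $Q_\nu(a,a',a'')=0$ for all $\nu$.

Group the coordinates of $z$ as $(g,\bar g,h)$. The block
$g=(\delta,A,A',A'')$, where $\delta=z_0$, represents the triple
$(A,A',A'')/\delta$. The block $\bar g=(\bar\delta,\bar A,\bar A',\bar A'')$
will hold the previous value of $g$. Consider the following quadratic forms in
$(g,\bar g)$:
\begin{equation}\label{eq:forms}
\delta^2Q_\nu(A/\delta,A'/\delta,A''/\delta)
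\quad\text{and the coordinates of}\quad \bar\delta A-\delta\bar A'.
\end{equation}
Since $4xy=(x+y)^2-(x-y)^2$, there are rational linear forms $\lambda_l$ in
$(g,\bar g)$ such that each form in (\ref{eq:forms}) is a rational combination
$\sum_l\kappa_l\lambda_l^2$. The block $h$ has one coordinate for each $l$.
Say that $w$ \emph{follows} $z$ if
\[
\bar g(w)=g(z),\qquad h_l(w)=\lambda_l(z)^2\ \text{ for all }l,\qquad
\sum_l\kappa_lh_l(w)=0\ \text{ for each form in (\ref{eq:forms})}.
\]
Say that $z$ is \emph{initial} if $A-\delta\theta=0$.

Each scalar condition for $w$ to follow $z$ reads
$P(\lambda(z),\lambda'(w))=0$, where $\lambda$ and $\lambda'$ are linear,
possibly zero, and $P(x,y)$ is $y-x$ or $y-x^2$. Each scalar condition for
$z$ to be initial reads $\lambda(z)=0$. Let the integer $B$ bound the absolute
values of all these linear forms on $K$, for all $\theta\in[0,1]^d$. Put
$\Pi(x)=\prod_{k=1}^5(x+B+k)$ and, summing over the respective conditions,
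\[
\Phi(z,w)=\sum\frac{P(\lambda(z),\lambda'(w))^2}
{\Pi(\lambda(z))\,\Pi(\lambda'(w))},\qquad
\Psi(z)=\sum\frac{\lambda(z)^2}{\Pi(\lambda(z))}.
\]
These functions are nonnegative. The first vanishes iff $w$ follows $z$, and
the second iff $z$ is initial. For $0\le p\le4$, partial fractions express
$x^p/\Pi(x)$ as a rational combination of the functions $1/(x+B+k)$. So $\Phi$
and $\Psi$ have the required form, where $W_1,\ldots,W_r$ list the functions
$\lambda+B+k$ and $\lambda'+B+k$, and $C=2B+5$.

In an infinite run, the forms (\ref{eq:forms}) vanish at every term, and
$\bar g(z^{n+1})=g(z^n)$. So the map $z\mapsto A/\delta$ proves (i).

For (ii), fix a witness $a''$ for each $(a,a')\in E$. Choose
$\gamma\in(0,1/4]$ such that $\lambda_l^2\le1/4$ for all $l$ whenever
$\|g\|,\|\bar g\|\le\gamma$. Let $\Delta(a,a')=\gamma/\|(1,a,a',a'')\|$. Put
$g(z^n)=\delta_n(1,a^{n-1},a^n,a'')$, with $a''$ the chosen witness. Let the
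other blocks be zero for $n=1$, and for $n>1$ let them be given by the first
two conditions for $z^n$ to follow $z^{n-1}$. The forms (\ref{eq:forms})
vanish at every term, so the third condition holds too.
\end{proof}

\medskip\noindent\emph{The game.}
Each player plays a private copy of the same decision tree, with independent
chance moves. He sees everything in his own copy and nothing in the other.

For an action $a$ of the tree, the \emph{weight} that a strategy gives to $a$
is the product of its probabilities for the actions on the way to $a$,
including $a$ and excluding chance moves. Given a type, let $[a]$ be his
expectation of the weight that the \emph{opponent} gives to $a$. We label each
leaf by an affine combination of the symbols $[a]$. The payoff of a player who
ends at that leaf is obtained by replacing $[a]$ by the indicator that the
opponent played $a$, divided by the product of the chance probabilities on the
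way to $a$. Given his type, his own play is independent of the opponent's. So
his conditional expected utility at a leaf is the value of its label. The
\emph{value} of a node is the expected label when he follows his trembling
strategy from there on.

We use two kinds of subtrees. In both, $L$ and $W$ are labels, and the value
of $W$ is always positive.
\begin{itemize}
\item A \emph{wager} $(L,W)$ is a choice between $\act{hold}$, with label $L$,
and $\act{slip}$, with label $L-W$. Local rationality at this node says
exactly that the probability $x$ of slipping is infinitesimal. The value of
the wager is $L-xW$.
\item A \emph{claim} $(L,W)$ is a choice between $\act{decline}$, with label
0, and $\act{accept}$, which leads to a wager $(L,W)$.
\end{itemize}
At the root, chance picks one of the following $m+3$ nodes uniformly.
\begin{itemize}
\item At \emph{dial} $k$, for $1\le k\le m$, the player chooses $\act{up}_k$
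or $\act{down}_k$. Both have label 0.
\item At the \emph{gate}, $\act{enter}$ leads to a claim $(R,1)$, and
$\act{skip}$ leads to a wager $(0,1)$.
\item At the \emph{start node}, $\act{start}$ has label 0, and the other
action leads to a wager $(\sum_jf_jR_{j0},R)$.
\item At the \emph{main node} there are six actions. The action $\act{stay}$
has label 0. After $\act{report}$, chance picks $(i,j)\in\{0,\ldots,r\}^2$
uniformly, and the player faces \emph{claim $ij$}, which is a claim
$(R_{j0},W_i(\zeta))$. The other four actions are \emph{tests}, and lead to
the wagers
\[
\begin{array}{ll}
\text{T1: }(1-[\act{stay}],\,1),\qquad&
\text{T2: }([\act{decline}_{\rm gate}],\,[\act{enter}]),\\[3pt]
\text{T3: }(H,\,R),&
\text{T4: }(\sum_{i,j}c_{ij}R_{ij},\,R).
\end{array}
\]
\end{itemize}
Here subscripts on actions identify the claim, and we use the abbreviations
\[
\zeta_0=[\act{enter}],\quad \zeta_k=[\act{up}_k]-[\act{down}_k],\quad
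R_{ij}=[\act{slip}_{ij}],\quad R=R_{00},\quad
H=\sum_{i,j}[\act{decline}_{ij}].
\]
The vector $\zeta$ satisfies the inequalities defining $K$, so
$1\le W_i(\zeta)\le C$. The strategy $S$ plays $\act{up}_k$, $\act{enter}$,
$\act{start}$, and $\act{stay}$, accepts every claim, and holds in every
wager.

The idea is as follows. A player who accepts claim $ij$ must slip there with
probability at most $R_{j0}/W_i(\zeta)$. If he accepts all these claims and
one of the inequalities is strict, then $\act{report}$ is better than
$\act{stay}$. So the trembles of a player who stays record his belief, and his
opponent can test them.

\medskip\noindent\emph{Proof of (a).}
Fix a model in which local rationality is common knowledge. We write $R(t)$,
$\zeta(t)$, and so on for the values at type $t$, and put
$z(t)=\st(\zeta(t))\in K$. Say that $t$ \emph{stays} if $\st(\sigma_t)$ gives
$\act{stay}$ positive probability. For such a type, every action at the main
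node has value at most 0. In particular, in each test $L/W$ is bounded above
by an infinitesimal.

\begin{lemma}\label{lem:sound}
If $t$ stays, then $z_0(t)>0$. Moreover, we can associate with each type $t$
that stays a standard, finitely supported probability $\pi_t$ on types that
stay, so that
\begin{align}
\frac{R_{i0}(t)}{R(t)}&\approx\sum_{t'}\frac{\pi_t(t')}{W_i(z(t'))},
\label{eq:one}\\
\frac{R_{ij}(t)}{R(t)}&\approx\sum_{t',t''}
\frac{\pi_t(t')\,\pi_{t'}(t'')}{W_i(z(t'))\,W_j(z(t''))}.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $t$ stays. By T1, $[\act{stay}]\approx1$. Since $\beta_t$ is
standard, every type in its support stays.

By T2, some type $t'$ in the support declines the claim at the gate with only
infinitesimal probability. For $t'$, accepting is a local best response, so
$\act{enter}$ has nonnegative value. The value of $\act{skip}$ is negative, so
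$t'$ enters with probability $\approx1$. Hence $z_0(t)\ge\beta_t(t')>0$.

Let $\eta_{ij}$ and $x_{ij}$ be the probabilities with which $t$ declines
claim $ij$ and slips in its wager. Put $\eta=\sum_{i,j}\eta_{ij}$ and
$y_{ij}=(1-\eta_{ij})x_{ij}$. The value of the claim is
\[
D_{ij}=(1-\eta_{ij})\bigl(R_{j0}-x_{ij}W_i(\zeta)\bigr).
\]
If $D_{ij}<0$, then accepting is not a local best response, so
$1-\eta_{ij}$ is infinitesimal and less than $\eta_{ij}$. Thus
$D_{ij}\ge-C\eta_{ij}$ in all cases. The value of $\act{report}$ is at most 0,
so $\sum_{i,j}D_{ij}\le0$. It follows that $|D_{ij}|\le C\eta$. Since
$R_{j0}-y_{ij}W_i(\zeta)=D_{ij}+\eta_{ij}R_{j0}$ and
$0<R_{j0}\le1\le W_i(\zeta)$, we get
\begin{equation}\label{eq:error}
\left|y_{ij}-\frac{R_{j0}}{W_i(\zeta)}\right|\le(C+1)\eta.
\end{equation}

This holds for every type that stays, and hence throughout the support of
$\beta_t$. Let $u(t')$ be the probability that $t'$ reports. Then
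\[
R_{ij}(t)=\sum_{t'}\beta_t(t')u(t')y_{ij}(t'),\qquad
H(t)=\sum_{t'}\beta_t(t')u(t')\eta(t').
\]
By T3, $H(t)/R(t)\approx0$. So (\ref{eq:error}) gives
\begin{equation}\label{eq:step}
\frac{R_{ij}(t)}{R(t)}\approx\sum_{t'}
\frac{\beta_t(t')u(t')R(t')}{R(t)}\cdot\frac1{W_i(\zeta(t'))}\cdot
\frac{R_{j0}(t')}{R(t')}.
\end{equation}
Taking $i=j=0$ shows that the first factors, which are nonnegative, have sum
$\approx1$. Let $\pi_t(t')$ be their standard parts. Taking $j=0$ gives
(\ref{eq:one}). Substituting (\ref{eq:one}) for $t'$ into (\ref{eq:step})
gives (\ref{eq:two}).
\end{proof}

Now suppose that $\st(\sigma_{t_0})=S$. Choose $t_1,t_2,\ldots$ with
$\pi_{t_n}(t_{n+1})>0$ for all $n\ge0$. By T4 and (\ref{eq:two}),
\[
\sum_{t',t''}\pi_{t_n}(t')\pi_{t'}(t'')\Phi(z(t'),z(t''))\le0.
\]
Since $\Phi\ge0$, we have $\Phi(z(t_{n+1}),z(t_{n+2}))=0$. Since $\act{start}$
is a local best response for $t_0$, (\ref{eq:one}) gives $\Psi(z(t_1))=0$ in
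the same way. So $z(t_1),z(t_2),\ldots$ is an infinite run, with finitely many
distinct terms if the model is finite. Lemma~\ref{lem:code}(i) now gives (a).

\medskip\noindent\emph{A model from a run.}
Parts (b) and (c) use the same construction, with a parameter
$b\in\{0,3/4\}$. Suppose that we are given a run $z^1,z^2,\ldots$ and points
$\mu^0,\mu^1,\ldots$ in the interior of $K$ such that
\begin{equation}\label{eq:mu}
z^n=b\mu^{n-1}+(1-b)\mu^{n+1}\qquad(n\ge1).
\end{equation}
Put $z^0=\mu^1$, $b_0=0$, and $b_n=b$ for $n\ge1$. Terms with coefficient
$b_0$ are omitted below.

The types of \emph{level} $n\ge0$ are the pairs $(n,\xi)$ with
$\xi=(\xi_0,\ldots,\xi_m)\in\{0,1\}^{m+1}$. Even levels belong to player 1,
and odd levels to player 2. Let $P_n$ be the distribution on level $n$ under
which the bits are independent, with means $q^n_0=\mu^n_0$ and
$q^n_k=(1+\mu^n_k)/2$ for $k\ge1$. Every type of level $n$ has the belief
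$b_nP_{n-1}+(1-b_n)P_{n+1}$.

Fix a normal field and a positive infinitesimal $\eps$ in it. Put
\[
v_n=\eps^{1/(n+1)},\qquad
\rho_{n,j}=\frac{b_nv_{n-1}}{W_j(z^{n-1})}+\frac{(1-b_n)v_{n+1}}{W_j(z^{n+1})},
\qquad e_n=\rho_{n,0},
\]
\[
u_n=\frac{v_n}{(1-\eps)e_n},\qquad \iota_n=\frac{v_{n+1}}{v_{n+2}},\qquad
\tau_n=\sqrt{\iota_n}.
\]
We have $e_n\ge v_{n+1}/4$, so these are all positive infinitesimals. Also,
$\rho_{n,j}\le e_n$, $\sqrt\eps\le\iota_n$, and $v_l/v_{l+1}\le\iota_n$ for
$l\le n+1$. Type $(n,\xi)$ plays as follows.
\begin{itemize}
\item He plays $\act{enter}$ (for $k=0$) and $\act{up}_k$ (for $k\ge1$) with
probability $(1-\eps)\xi_k+\eps q^n_k$.
\item In the claim at the gate, he accepts with probability $1-\eps$ and slips
with probability $e_n$ if $\xi_0=1$. He accepts with probability $\eps$ and
slips with probability $2e_n$ if $\xi_0=0$. After $\act{skip}$, he slips with
probability $\eps e_n$.
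\item At the main node, he reports with probability $u_n$, plays each test
with probability $\eps$, and otherwise stays. In each test he slips with
probability $\tau_n$.
\item In claim $ij$, he accepts with probability $1-\eps$ and slips with
probability $\rho_{n,j}/W_i(z^n)$.
\item He plays $\act{start}$ with probability $1-\eps$ if
$\sum_jf_j\rho_{n,j}\le\tau_ne_n$, and with probability $\eps$ otherwise. In
the wager at the start node he slips with probability $\tau_n$.
\end{itemize}

\begin{lemma}\label{lem:complete}
Every type in this model is locally rational, and the intended strategy of
type $(0,(1,\ldots,1))$ is $S$.
\end{lemma}

\begin{proof}
The $P_n$-mean of $(1-\eps)\xi_k+\eps q^n_k$ is $q^n_k$. So a type of level
$n$ has $\zeta=z^n$ exactly, by (\ref{eq:mu}) and the definition of $z^0$. His
own weight on $\act{slip}_{ij}$ is
\begin{equation}\label{eq:weight}
\frac{v_n}{W_i(z^n)}\cdot\frac{\rho_{n,j}}{e_n}.
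\end{equation}
Applying this with $j=0$ to the adjacent levels shows that, at level $n$, we
have $R_{i0}=\rho_{n,i}$ for all $i$, and in particular $R=e_n$.

Therefore both actions in claim $ij$ have value 0, and so does
$\act{report}$. The intended action at the start node is a local best response
by its definition. Every probability of slipping is infinitesimal, and the
player is indifferent at the dials. At the gate, $\act{skip}$ has value
$-\eps e_n$. If $\xi_0=1$, then accepting, declining, and entering all have
value 0. If $\xi_0=0$, then accepting has value $-e_n$ and entering has value
$-\eps e_n$. In both cases the intended actions are local best responses.

It remains to show that no test has positive value. Write $O(\iota_n)$ for a
quantity bounded in absolute value by a standard multiple of $\iota_n$. Any
such quantity is less than $\tau_n$, so it suffices to show that
$L/W=O(\iota_n)$ in each test.

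For T1, $L=4\eps+b_nu_{n-1}+(1-b_n)u_{n+1}=O(\iota_n)$. For T2, $L\le\eps$,
and $W=z^n_0$ is a positive real. For T3, $L\le(r+1)^2\eps$ and
$W=e_n\ge\sqrt\eps/4$. For T4, note that
\[
\frac{b_nv_{n-1}}{e_n}=O(\iota_n),\qquad
\frac{(1-b_n)v_{n+1}}{e_n}=1+O(\iota_n),\qquad
\frac{\rho_{n+1,j}}{e_{n+1}}=\frac1{W_j(z^{n+2})}+O(\iota_n).
\]
Applying (\ref{eq:weight}) to the adjacent levels, we get
\[
\frac{R_{ij}}R=\frac1{W_i(z^{n+1})W_j(z^{n+2})}+O(\iota_n).
\]
Thus $L/W=\Phi(z^{n+1},z^{n+2})+O(\iota_n)=O(\iota_n)$.

Finally, $\sum_jf_j\rho_{0,j}=v_1\Psi(z^1)=0$, so the types of level 0 intend
to play $\act{start}$. The one with all bits equal to 1 therefore intends to
play $S$.
\end{proof}

\medskip\noindent\emph{Proof of (b).}
Let $a^0,a^1,\ldots$ be an infinite path from $\theta$, and take $b=3/4$.
Choose the numbers $\mu^n_0\in(0,1)$ so small that
$\delta_n=\frac34\mu_0^{n-1}+\frac14\mu_0^{n+1}$ is at most
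$\Delta(a^{n-1},a^n)$ for all $n\ge1$. Take the run given by
Lemma~\ref{lem:code}(ii). For $k\ge1$ and $n\ge1$, put
\[
\mu_k^{n-1}=\frac43\sum_{l\ge0}\Bigl(-\frac13\Bigr)^lz_k^{n+2l}.
\]
Then $|\mu^{n-1}_k|\le1/2$, and (\ref{eq:mu}) holds. Give the pair of types
$(n,\xi)$ and $(n+1,\xi')$ probability
$\frac23\,3^{-n}P_n(n,\xi)P_{n+1}(n+1,\xi')$. This is a common prior for the
model, so (b) follows from Lemma~\ref{lem:complete}.

\medskip\noindent\emph{Proof of (c).}
Take $b=0$, $\delta_n=\Delta(a^{n-1},a^n)$, $\mu^0=\mu^1=(1/2,0,\ldots,0)$,
and $\mu^{n+1}=z^n$ for $n\ge1$. The strategies of level $n$ now depend only
on $z^1,\ldots,z^{n+1}$, so they are defined for every finite path
$a^0,\ldots,a^{n+1}$ from $\theta$. The proof that they are locally rational
uses only $z^1,\ldots,z^{n+2}$. So for \emph{every} extension of the path by
one point, they are locally rational given a belief on the strategies of level
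$n+1$ of that extension.

We claim that if $a^{n+1}$ has rank at least $\alpha$, then the strategies of
level $n$ lie in $X^\alpha$. We use induction on $\alpha$, for all finite
paths from $\theta$ at once. Given $\gamma<\alpha$, extend the path by a point
of rank at least $\gamma$. The strategies of level $n+1$ then lie in
$X^\gamma$, and they provide the required belief. This proves the claim. If
$\theta$ has rank at least $\alpha+1$, we can choose $a^1$ of rank at least
$\alpha$, and the case $n=0$ gives (c).
\end{proof}

A first consequence is that the restriction to finite state spaces, which is
harmless in Theorem~\ref{thm:HM}, now loses generality.

\begin{corollary}
There is a game with integer payoffs and a pure strategy that is locally
rationalizable with a common prior, but is not intended by any type in any
finite type model in which local rationality is common knowledge.
\end{corollary}

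\begin{proof}
Apply Theorem~\ref{thm:sim} to $E=\{(a,a+1):a\in\R\}$ and $\theta=0$, and
clear denominators in the payoffs.
\end{proof}

For the upper bounds, we need to remove the quantifier over fields. A
\emph{specification} consists of countably many indices $t$, each assigned to
a player and given a standard strategy $\bar\sigma_t$, together with a
countable list of pairs $(t,\beta)$, where $\beta$ is a belief on the
opponent's indices. It is \emph{realizable} if, over some normal field, there
are trembling strategies with $\st(\sigma_t)=\bar\sigma_t$ such that
$\sigma_t$ is locally rational given $\beta$, for each listed pair.

\begin{lemma}\label{lem:standard}
A specification is realizable iff the following holds for each $n\ge1$. The
finitely many indices involved in the first $n$ pairs can be given real,
completely mixed strategies within $1/n$ of the $\bar\sigma_t$ so that, for
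each of these pairs $(t,\beta)$, all actions in the support of $\bar\sigma_t$
are local best responses. Consequently, realizability is an arithmetical
property of the game and the specification.
\end{lemma}

\begin{proof}
Multiplying by the probability of the information set turns each local best
response condition into polynomial inequalities. So the $n$th condition is an
existential sentence with real constants. If the specification is realizable,
this sentence is true in a normal field, and hence in $\R$.

Conversely, add to the first-order theory of $\R$ constants for a positive
infinitesimal and for the probabilities of all the $\sigma_t$. Add axioms
saying that $\sigma_t$ is completely mixed and within $1/n$ of $\bar\sigma_t$
for every $n$, and that all the local best response conditions hold. By
assumption, each finite set of these axioms can be satisfied in $\R$.
Compactness gives the required field and strategies.

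By Tarski's theorem, the $n$th condition is effectively equivalent to a
Boolean combination of polynomial inequalities in finitely many of the reals
that describe the game and the specification. This proves the last statement.
\end{proof}

The lemma also shows that local rationalizability could have been defined with
sequences of ordinary trembles, without mentioning infinitesimals.

For the lower bounds, we obtain the relation $E$ from a program. The program
has finitely many real registers. It can do arithmetic with rational
constants, branch on signs, halt, and \emph{guess}, that is, load an arbitrary
real into a register. A configuration lists the instruction counter and the
registers. The one-step relation $E$ on configurations is semialgebraic, and
halting configurations have no successor. We start with the counter at 0, the
inputs in $[0,1]$, and the other registers at 0, so that the initial
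configuration $\theta$ lies in $[0,1]^d$. Using registers as integer counters,
such a program can evaluate any computable function.

Suppose that membership in a tree $U$ is decided by a deterministic
subroutine that always terminates. The \emph{search program} for $U$ stores a
code for a finite sequence, initially empty, and repeats the following loop.
It guesses a real, and checks by counting upwards whether this is a natural
number. If so, it appends the number to the sequence and checks that the
result is in $U$. It halts if either check fails. Each pass takes finitely
many steps. So there is an infinite path from $\theta$ iff $U$ has an infinite
branch. Each pass also takes at least one step. So, by induction on ranks,
$\theta$ has rank at least $\alpha$ whenever the root of $U$ has rank at least
$\alpha$ for the child relation.

\begin{theorem}\label{thm:complete}
Given a two-player game with integer payoffs and rational chance
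probabilities, it is $\Sigma^1_1$-complete, under computable many-one
reductions, to decide whether a given pure strategy is locally rationalizable.
The same is true of local rationalizability with a common prior.
\end{theorem}

\begin{proof}
Only countably many types can be reached from a given type through supports of
beliefs. So a strategy is locally rationalizable iff it occurs in a realizable
specification that lists exactly one belief for each index. This is
$\Sigma^1_1$ by Lemma~\ref{lem:standard}. A common prior is one more sequence
of reals, subject to an arithmetical condition.

For hardness, take the trees $U_e$ of (F1), apply Theorem~\ref{thm:sim} to the
search program for $U_e$ with $\theta=0$, and clear denominators in the
payoffs. If $U_e$ has an infinite branch, then $S$ is locally rationalizable
with a common prior. Otherwise, it is not locally rationalizable at all.
\end{proof}

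\begin{theorem}\label{thm:ordinal}
Fix any normal field for the elimination procedure, and consider two-player
games with integer payoffs and rational chance probabilities.
\begin{itemize}
\item[(a)] For each computable ordinal $\alpha$, some game has a pure strategy
that survives $\alpha$ rounds and is not locally rationalizable.
\item[(b)] A pure strategy that survives $\alpha$ rounds for every computable
$\alpha$ is locally rationalizable (possibly over another normal field).
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $U$ be the tree of strictly descending sequences in a computable
well-ordering of type $\alpha+1$. It has no infinite branch, and its root has
rank at least $\alpha+1$. Apply parts (a) and (c) of Theorem~\ref{thm:sim} to
its search program.

For (b), let $S$ be such a strategy, and let $\prec$ be a computable linear
ordering. A \emph{certificate} for $\prec$ is a realizable specification,
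together with a set $Y_a$ of indices for each element $a$ of the ordering,
such that
\begin{itemize}
\item some index $t_0$ with $\bar\sigma_{t_0}=S$ lies in every $Y_a$; and
\item whenever $a'\prec a$ and $t\in Y_a$, some pair $(t,\beta)$ is listed
with $\beta$ supported on $Y_{a'}$.
\end{itemize}
By Lemma~\ref{lem:standard}, the set of indices of computable linear orderings
that have a certificate is $\Sigma^1_1$.

Suppose that $\prec$ is a well-ordering of type $\alpha$. Start with a member
of $X^\alpha$ whose standard part is $S$. For each strategy obtained so far,
and each $\gamma<\alpha$ such that it lies in $X^{\gamma+1}$, choose a
justifying belief on $X^\gamma$ and add its support. Repeating this $\omega$
times gives a countable set $Y$ and a countable list of pairs. Letting
$Y_a=Y\cap X^{|a|}$, where $|a|$ is the position of $a$ in the ordering, gives
a certificate.

By (F2), some ordering that is not a well-ordering must also have a
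certificate. Choose $a_0\succ a_1\succ\cdots$ in it, and realize the
specification. Take as types the pairs $(n,t)$ with $t\in Y_{a_n}$. Give
$(n,t)$ the strategy $\sigma_t$ and a belief listed for $t$ on $Y_{a_{n+1}}$,
viewed as a belief on the types $(n+1,t')$. Local rationality is common
knowledge in this model, and $(0,t_0)$ intends to play $S$.
\end{proof}

\begin{theorem}\label{thm:analytic}
For each two-player game tree with fixed chance probabilities, and each pure
strategy, the set of real payoffs at which the strategy is locally
rationalizable is analytic. Conversely, there is one such tree, with a pure
strategy $S$ and payoffs affine in $(x,y)\in[0,1]^2$, such that for every
analytic $A\subseteq[0,1]$ there is a $y$ with
\[
A=\{x\in[0,1]: S\text{ is locally rationalizable at }(x,y)\}.
\]
In particular, for this tree the set of payoffs is not Borel. All of this
remains true if a common prior is required.
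\end{theorem}

\begin{proof}
By Lemma~\ref{lem:standard} and the proof of Theorem~\ref{thm:complete}, the
set is a projection of a Borel set, and so is analytic.

If $A$ is nonempty, write $A=F(\N^\N)$ with $F$ continuous. For each finite
sequence $\nu$, choose a closed interval $J_\nu$ with rational endpoints that
contains the image under $F$ of the extensions of $\nu$, and whose length
exceeds the diameter of that image by at most $2^{-|\nu|}$. By continuity, the
intervals for the nonempty prefixes of $\phi\in\N^\N$ intersect in exactly
$\{F(\phi)\}$. If $A$ is empty, take every $J_\nu$ to be $[2,2]$. Let $U_x$
consist of the sequences all of whose nonempty prefixes $\nu$ satisfy
$x\in J_\nu$. Then $x\in A$ iff $U_x$ has an infinite branch.

Encode the list of endpoints as an infinite string of 0s and 1s, and let $y$
have this string as its ternary expansion. A program can read the string by
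repeatedly multiplying by 3, and subtracting 1 when the result is at least 1.
So one subroutine, independent of $A$, decides membership in $U_x$ from the
inputs $x$ and $y$. Apply Theorem~\ref{thm:sim} to the corresponding search
program.
\end{proof}

The closest earlier results are those of Lipman [1994] and Arieli [2010].
Lipman shows that, in infinite games, common knowledge of rationality can be
stronger than any finite number of rounds of elimination, and corresponds
instead to transfinite elimination. Arieli shows that for Polish strategy
spaces and bounded continuous payoffs, elimination ends by the first
uncountable ordinal, and that this bound is tight. In their examples the
complexity is built into an infinite game. Here the game is finite, and the
complexity comes from the notion of rationality.

Trembles that depend on private signals go back to the perfect correlated
equilibria of Dhillon and Mertens [1996], who show that the revelation
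principle fails for them in strategic-form games. Marchesi and Gatti [2020]
study an extensive-form notion in which the signals are recommended actions,
and show that one such equilibrium can be computed in polynomial time. We have
also borrowed three ideas. Mertens [1995] showed how strongly a player's fear
of his own later trembles can affect perfect equilibrium. The chain of levels
in our common prior is that of Rubinstein's [1989] electronic mail game. The
connection between unbounded guesses, $\Sigma^1_1$ sets, and computable
ordinals is familiar from the theory of nondeterministic programs [Apt and
Plotkin 1986].

\section{Discussion}\label{sec:discussion}

In Theorem~\ref{thm:HM}, rationality and local rationality play parallel
roles. Proposition~\ref{pro:tame} and
Theorems~\ref{thm:complete}--\ref{thm:analytic} show that the parallel does
not extend from equilibrium to rationalizability. Perfect equilibrium itself
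has a finite test in terms of lexicographic probabilities [Govindan and Klumpp
2002; Callejas, Govindan, and Pahl 2021]. By Theorem~\ref{thm:complete},
neither local rationalizability nor its failure can be characterized by the
existence of a finite, effectively checkable object, however probabilities are
represented in that object.

The lower bounds use three features of type models. There may be infinitely
many types. A type's trembles are the same whether they are assessed by the
player or by his opponent, just as in the models of Halpern and Moses. And
beliefs about types are standard, so that only the players make infinitesimal
mistakes, as with the correlation devices of Dhillon and Mertens. The last
feature is what gives tests T1 and T2 their force. In particular, it is why a
guess produces a real number rather than an infinite one. We do not know the
complexity of the problem if a type may be assigned infinitesimal probability.
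Our games are also far from generic, and we do not know what happens for
generic payoffs.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Apt, K. R. and G. D. Plotkin (1986). Countable nondeterminism and random
assignment. \emph{Journal of the ACM 33}, 724--767.
\item Arieli, I. (2010). Rationalizability in continuous games. \emph{Journal
of Mathematical Economics 46}, 912--924.
\item Asheim, G. B. and A. Perea (2005). Sequential and quasi-perfect
rationalizability in extensive games. \emph{Games and Economic Behavior 53},
15--42.
\item Aumann, R. J. (1987). Correlated equilibrium as an expression of
Bayesian rationality. \emph{Econometrica 55}, 1--18.
\item Blume, L. E. and W. R. Zame (1994). The algebraic geometry of perfect
and sequential equilibrium. \emph{Econometrica 62}, 783--794.
\item Brandenburger, A. and E. Dekel (1987). Rationalizability and correlated
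equilibria. \emph{Econometrica 55}, 1391--1402.
\item Callejas, I., S. Govindan, and L. Pahl (2021). A finite characterization
of perfect equilibria. arXiv:2111.01638.
\item Dhillon, A. and J.-F. Mertens (1996). Perfect correlated equilibria.
\emph{Journal of Economic Theory 68}, 279--302.
\item Govindan, S. and T. Klumpp (2002). Perfect equilibrium and lexicographic
beliefs. \emph{International Journal of Game Theory 31}, 229--243.
\item Halpern, J. Y. (2009). A nonstandard characterization of sequential
equilibrium, perfect equilibrium, and proper equilibrium. \emph{International
Journal of Game Theory 38}, 37--49. Erratum published 2016.
\item Halpern, J. Y. and Y. Moses (2016). Characterizing solution concepts in
terms of common knowledge of rationality. arXiv:1605.01236.
\item Hansen, K. A. (2019). The real computational complexity of minmax value
and equilibrium refinements in multi-player games. \emph{Theory of Computing
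Systems 63}, 1554--1571.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}.
Springer.
\item Lipman, B. L. (1994). A note on the implications of common knowledge of
rationality. \emph{Games and Economic Behavior 6}, 114--129.
\item Marchesi, A. and N. Gatti (2020). Trembling-hand perfection and
correlation in sequential games. arXiv:2012.06528.
\item Mertens, J.-F. (1995). Two examples of strategic equilibrium.
\emph{Games and Economic Behavior 8}, 378--388.
\item Rogers, H. (1967). \emph{Theory of Recursive Functions and Effective
Computability}. McGraw-Hill.
\item Rubinstein, A. (1989). The electronic mail game: strategic behavior
under ``almost common knowledge''. \emph{American Economic Review 79},
385--391.
\end{list}

\end{document}
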